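# Online Order Picking with Large Carts: How Long Does the Factor 2 of Reoptimization Remain Unbeatable?

Claude

*Autonomous unpublished manuscript*

## Abstract

When orders reach a warehouse dynamically, reoptimization (*Reopt*) finishes within twice the complete-information optimum plus one traversal of the warehouse (Lorenz, Otto and Gendreau, 2024). We determine how far any policy can improve this guarantee when carts are large. Fix $\varepsilon>0$, a sufficiently large batching capacity, and a single-block warehouse with sufficiently many closely spaced aisles. On some instance, every online policy needs $2-\varepsilon$ times the optimum *plus a number of traversals that is exponential in the number of aisles*. This holds in expectation for randomized policies, with both pushcarts and robotic carts. With a bounded number of picking locations per aisle, the exponential order is tight for every factor strictly between 1 and 2.

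In the same regime, we construct independent, identically distributed orders on which every policy still has an expected ratio of at least $3/2-\varepsilon$ after exponentially many orders, or $1.28$ under Poisson arrivals. Finally, over all warehouses and capacities, the best strict competitive ratio with a pushcart is exactly 2, even with randomization. Our examples use orders with many items, and their constants are large.

## 1 Introduction

In a picker-to-parts warehouse, a picker collects several customer orders in one cart tour. Orders arrive while she works, so each batch is formed without knowing which orders would have matched it best. The *Online Order Batching, Sequencing, and Routing Problem (OOBSRP)* asks for a policy that completes all orders as early as possible. A natural candidate is *Reopt*, which recomputes an optimal plan for the known orders whenever a new one arrives.

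Lorenz et al. (2024, Proposition 2) prove that, on every instance $I$,
$$Reopt(I)\le 2\cdot CIOPT(I)+u. \tag{1}$$
Here $CIOPT(I)$ is the complete-information optimum and $u$ is the time to traverse the warehouse. They also show that the factor 2 is tight for the versions of *Reopt* that replan during a tour. Their examples make the picker walk back and forth without picking anything, which looks like an avoidable defect. One may therefore hope that waiting, randomization, or knowledge of the demand distribution gives a better factor once an instance lasts much longer than $u$.

We show that, for large carts, this requires exponentially long instances. Section 1.1 discusses related work, and Section 1.2 summarizes the results.

### 1.1 Literature review

Lower bounds for order picking policies are known for deterministic policies and short instances. Henn (2012) obtains $3/2$ in a model with a fixed routing scheme. Lorenz et al. (2024, Proposition 5) obtain $1.64$ for a pushcart, and 2 both for a pushcart whose tours cannot be modified and for a robotic cart. Their instances contain at most two orders, so an additive term of a few traversals absorbs the entire loss. They leave the best online policy open. On the positive side, their Theorem 1 shows that *Reopt* is almost surely asymptotically optimal if orders and arrival times are independent and identically distributed (i.i.d.) and the arrival times have finite mean. It gives no rate of convergence.

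For the online traveling salesman problem with return to the depot, Ausiello et al. (2001) prove a deterministic lower bound of 2 in general metric spaces. The policy *Smartstart* of Ascheuer et al. (2000) attains 2 for dial-a-ride problems. On the line, randomization improves on the best deterministic ratio (Chen et al., 2019). For a batching machine with incompatible job families, the best deterministic ratio tends to 2 with the number of families (Nong et al., 2008; Fu et al., 2013). A standard device in such lower bounds is to repeat a request just after the policy has served it. We use it in Proposition 2, but it is not available against a randomized policy.

Our main proof combines several known ideas. Revealing a random path in a tree step by step is familiar from lower bounds for online set cover (Korman, 2004). Replacing a sunflower (Erdős and Rado, 1960) by its kernel follows the approximation method of Razborov (1985). We also use small, almost independent sample spaces (Naor and Naor, 1993) and walks in expanders (Ajtai et al., 1987). The new step is to encode a covering problem in the overlaps of orders so that two partial solutions cannot be combined into a complete one.

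### 1.2 Contribution

All our lower bounds hold for both cart technologies, in single-block warehouses with many closely spaced aisles. Let $a$ be the number of aisles.

- For sufficiently large capacity, no randomized policy can lower the factor 2 in (1) by a constant unless its additive term is $2^{\Omega(a)}u$ (Theorem 1). Exponentially long advance notice of the orders does not suffice either (Corollary 1).
- With a bounded number of picking locations per aisle, an additive term of $2^{O(a)}u$ permits any factor above 1. For large carts, the necessary additive term therefore jumps from at most $u$ to $2^{\Theta(a)}u$ as the factor drops below 2 (Corollary 2).
- For each fixed capacity $c\ge2$, deterministic policies need an exponential additive term to get below $2-1/c$ (Proposition 2).
- Under the stochastic assumptions of Lorenz et al., and for large capacity, every policy can remain far from optimal after $2^{\Omega(a)}$ orders (Theorem 2).
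- Over all warehouses and capacities, the best strict competitive ratio with a pushcart is exactly 2, with or without randomization (Corollary 3).

Section 2 states the model, Section 3 contains the analysis, and Section 4 concludes. Supporting proofs are in the Electronic Companion.

## 2 Problem description

We use the model of Lorenz et al. (2024). The warehouse has $a$ parallel, equally spaced aisles of length $W$, joined by cross-aisles of length $L$, and a depot at an arbitrary position. A single picker starts at the depot and walks at unit speed. Picking takes no time. From any position, she can visit all picking locations and reach any target within
$$u=(a+1)W+2L$$
time units (Lorenz et al., 2024, Lemma 1).

We call a warehouse *$\gamma$-slim* if it has exactly two cross-aisles and $L\le\gamma aW$. The inequality holds whenever neighboring aisles are at most $\gamma W$ apart.

### 2.1 Offline problem with complete information

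An instance $I$ consists of orders $o_1,\dots,o_n$ with arrival times $r_1\le\dots\le r_n$. An order is a nonempty finite set of picking locations, and its items cannot be picked before it arrives. The orders are partitioned into *batches* of at most $c$ orders, which are collected one after another.

A *pushcart* must be brought to the depot after each batch. A *robot* drives there on its own and is replaced immediately. The objective is the total completion time, which is the last return to the depot with a pushcart and the last pick with a robot. Its minimum is $CIOPT(I)$.

### 2.2 Online problem and policies

The actions of a deterministic online policy up to time $t$ depend only on the warehouse, the capacity, and the orders that have arrived by time $t$. A randomized policy is a distribution over deterministic ones, and the instance does not depend on its random choices. We write $ALG(I)$ for the policy's total completion time.

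There are three picking systems. In *Pcart* (pushcart) and *Robot*, the policy may replan at any time, but a commenced order must be finished in the current batch. In *Pcart-N*, a pushcart tour cannot be changed after it leaves the depot.

A batch is *closed* when its cart leaves the picker, that is, when the pushcart is delivered or the robot is sent off. The last batch counts as closed at the total completion time. The *duration* of a batch is the time from the closing of its predecessor, or from time 0, to its own closing. We use two immediate facts.

- **(F1)** Among the batches closed at or after time $t$, all but the first are carried out entirely after $t$.
- **(F2)** For a deterministic policy and $t\le r_n$, the batches closed before $t$ are determined by the orders that arrive before $t$.

## 3 Competitive analysis of arbitrary policies for OOBSRP

Section 3.1 collects the tools. Section 3.2 proves the main result on large instances, Section 3.3 treats i.i.d. orders, and Section 3.4 treats the strict competitive ratio. We write $[q]=\{1,\dots,q\}$.

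### 3.1 Properties of slim warehouses

In all lower bounds, items lie at the midpoints of aisles, so an order is simply a set of aisles. We choose the unit of length so that $aW=1$, and we assume $1/a\le\gamma\le1/3$. Then $W,L\le\gamma$ and $u\le2$. For a set $S$ of orders, let $h(S)$ be the fraction of aisles that occur in at least one of them.

**Lemma 1 (Duration of a batch).** *In a $\gamma$-slim warehouse, every batch $S$ has duration at least $h(S)-\gamma$. Once its orders have arrived, it can be collected in a round trip from the depot of length at most $h(S)+3\gamma$.*

*Proof.* Distinct midpoints are at least $W$ apart, so the duration is at least $(a\,h(S)-1)W$. For the round trip, walk to the nearest cross-aisle and traverse it in both directions, entering each required aisle up to its midpoint. Then return to the depot. This takes at most $W+2L+a\,h(S)W$. ∎

We describe orders by *labels*. Each label $v$ in a set $F$ receives a set $A(v)$ of aisles. A nonempty label set $e\subseteq F$ defines the order
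$$o(e)=\bigcap_{v\in e}A(v).$$
All orders that carry the label $v$ lie inside $A(v)$ and therefore match well.

For a family $E$ of label sets, put $h(E)=h(\{o(e):e\in E\})$. Let $\pi(E)$ be the probability that all labels of some $e\in E$ are selected when each label is selected independently with probability $p$.

**Lemma 2 (Exponentially many labels).** *Let $p,\xi\in(0,1)$, $\ell\in\mathbb N$, and $\gamma=\xi^2/(2\ell)$. If $a$ is sufficiently large and $|F|\le e^{2\gamma a}$, the sets $A(v)$ can be chosen so that $|h(E)-\pi(E)|\le\xi$ for every family $E$ that involves at most $\ell$ labels.*

*Proof.* Put each aisle into each $A(v)$ independently with probability $p$. Then $h(E)$ is the average of $a$ independent indicators with mean $\pi(E)$. By Hoeffding's inequality, a given family fails with probability at most $2e^{-2\xi^2a}$. There are at most $|F|^\ell2^{2^\ell}\le e^{\xi^2a}2^{2^\ell}$ families, so for large $a$ some choice works for all of them. ∎

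**Lemma 3 (Poorly matching order types).** *For all $c\in\mathbb N$ and $\eta\in(0,1/4]$, there are $\gamma,\tau>0$ with the following property. Every $\gamma$-slim warehouse with sufficiently many aisles admits $N=\lfloor e^{2\gamma a}\rfloor$ order types such that a batch of a single type can be collected in a round trip of length at most $\tau$, while a batch with $j$ distinct types has duration at least $(1-\eta)j\tau$.*

*Proof.* Apply Lemma 2 with $p=\eta/(2c)$, $\xi=p^2/4$, and $\ell=c$. Take the sets $A(v)$ as the types, and put $\tau=p+p^2$. Since $\gamma\le\xi$, Lemma 1 gives a round trip of length at most $p+\xi+3\gamma\le\tau$. A batch with $j\le c$ types has duration at least
$$jp-\tbinom j2p^2-\xi-\gamma\ge jp(1-cp/2)\ge j\tau(1-p)(1-cp/2)\ge(1-\eta)j\tau.\qquad∎$$

**Lemma 4 (Walks through prescribed sets).** *Let $K,d\in\mathbb N$, let $R\ge144K^2$ be even, and let $g$ be sufficiently large. For every integer $q$ with $g\le q\le Kg$, there is a simple $R$-regular graph on $[q]$ with the following property. For any $U_1,\dots,U_d\subseteq[q]$ of size at least $g$, at least $(4K)^{-d}gR^{d-1}$ walks $(x_1,\dots,x_d)$ satisfy $x_i\in U_i$ for all $i$.*

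*Proof.* See Electronic Companion A. ∎

### 3.2 Performance of online policies in large instances

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there are $c_0$, $a_0$, and $\gamma>0$ with the following property. Consider Pcart-N, Pcart, or Robot with capacity $c\ge c_0$ in a $\gamma$-slim warehouse with $a\ge a_0$ aisles. For every randomized online policy, there is an instance $I$ with*
$$\mathbb E[ALG(I)]\ge(2-\varepsilon)\cdot CIOPT(I)+e^{\gamma a}u.$$

The idea is as follows. The first orders can be batched efficiently in many different ways, which we call *keys*. Carrying out one key takes the whole horizon, and parts of different keys do not add up to a solution. Later orders fit fewer and fewer keys. The complete-information solution uses the one key that fits all orders. An online policy almost never guesses it in time, so its early work is lost.

The instance is drawn from a fixed distribution, which the policy may know.

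#### 3.2.1 Construction of the instances

**Constants.** In this order, define
$$K=\lceil12/\varepsilon\rceil,\qquad B=2K^3,\qquad d=B^{K-1},\qquad\delta=(4K)^{-d},$$
$$w=\frac{18K^2}{\delta},\qquad p=\frac1{2Kw},\qquad s=\lceil p^{-d}\ln(1/p)\rceil.$$
Thus $(1-p^d)^s\le p$. Choose an even integer
$$R\ge\frac{3K^2(sd)^2}{\delta\,p^{d}},$$
which in particular exceeds $144K^2$. Finally, put
$$c_0=KR^{d-1},\qquad\xi=\frac{p^d}4,\qquad\ell=wsd,\qquad\gamma=\frac{\xi^2}{2\ell},\qquad\tau_\pm=\Big(1\pm\frac1K\Big)p.$$
All these constants depend only on $\varepsilon$.

Let $g=\lfloor e^{2\gamma a}/(dK)\rfloor$. We choose $a_0$ so that, for all $a\ge a_0$, Lemmas 1, 2 and 4 apply, $g\ge w$, and $gp\ge2e^{\gamma a}$. For $k=0,\dots,K$, let
$$q_k=(K-k)g,\qquad t_k=kg\tau_+,\qquad T=t_K.$$

**Keys and labels.** A *key* is a string in $D=[B]^{K-1}$. We number the keys $1,\dots,d$. Draw a key $\theta$ uniformly at random, and let $D_k$ be the set of keys that agree with $\theta$ in the first $k$ symbols. Then
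$$D=D_0\supset D_1\supset\dots\supset D_{K-1}=\{\theta\}.$$
The label set is $F=D\times[Kg]$. We fix the sets $A(v)$ by Lemma 2, independently of $\theta$.

**Orders.** For $k=0,\dots,K-1$, fix a graph $G_k$ on $[q_k]$ by Lemma 4. *Layer $k$* of the instance $I_\theta$ arrives at time $t_k$. For every walk $(x_1,\dots,x_d)$ in $G_k$, it contains $\lfloor c/c_0\rfloor$ orders with the label set
$$\{(i,x_i):i\in D_k\}.$$
These orders are nonempty, since each contains a fraction of at least $p^d-\xi>0$ of the aisles.

Put $\Delta=\lfloor c/c_0\rfloor R^{d-1}$, so that
$$K\Delta\le c\le2K\Delta. \tag{2}$$
Prescribing one position of a walk leaves $R^{d-1}$ walks. Prescribing a second position removes the choice in one step. Hence, **in each layer, a label is carried by at most $\Delta$ orders, and a pair of distinct labels by at most $\Delta/R$ orders.**

**Lemma 5.** *For every $\theta$, $CIOPT(I_\theta)\le T$.*

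*Proof.* Every order carries exactly one label $(\theta,x)$. For $x=Kg,Kg-1,\dots,1$, collect all orders with the label $(\theta,x)$ as one batch, in consecutive time slots of length $\tau_+$.

By (2), each batch fits into the cart. All its aisles lie in the aisle set of this label, so the round trip takes at most $p+\xi+3\gamma\le p+p^d\le\tau_+$. If $q_{k+1}<x\le q_k$, the batch contains only orders of layers $0,\dots,k$, and its slot starts at time $(Kg-x)\tau_+\ge t_k$. ∎

#### 3.2.2 Lower bound for arbitrary policies

A policy is free to ignore the labels when it forms batches. We first show that this gains almost nothing.

A batch *opens* a label $v$ if its orders have label sets $e_1,\dots,e_s$, not necessarily distinct, with $e_i\cap e_j=\{v\}$ for all $i\ne j$. In particular, a single order with the label set $\{v\}$ opens $v$. A batch is *wide* if it opens at least $w$ labels or contains $s$ orders with pairwise disjoint label sets. Otherwise it is *narrow*.

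**Lemma 6.**

1. *Every batch has duration at least $p^d/2$.*
2. *A narrow batch that opens $j$ labels has duration at least $j\tau_-$. A wide batch has duration at least $w\tau_-$.*
3. *A narrow batch contains at most $K(sd)^2\Delta/R$ orders that carry no label opened by this batch.*

*Proof.* Suppose a family $E$ of label sets occurs in the batch and involves at most $\ell$ labels. By Lemmas 1 and 2, the duration is at least $\pi(E)-\xi-\gamma\ge\pi(E)-p^d/2$. A single label set has $\pi(E)\ge p^d$, which proves part 1.

For part 2, take $j$ opened labels with $1\le j\le w$. Let $E$ consist of the at most $js$ label sets that open them. At least one of the $j$ labels is selected with probability at least $jp-\binom j2p^2$.

For each such label $v$, the sets $e_i\setminus\{v\}$ are pairwise disjoint. So the probability that $v$ is selected but none of its $s$ sets is fully selected is at most $p(1-p^d)^s\le p^2$. Thus $\pi(E)\ge jp-j^2p^2$, and the duration is at least
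$$jp-j^2p^2-p^2\ge jp(1-2wp)=j\tau_-.$$
If the batch contains $s$ pairwise disjoint label sets, they have $\pi(E)\ge1-p$. The duration is then at least $1-2p\ge w\tau_-$.

For part 3, let $S'$ be the set of orders in question. A maximal pairwise disjoint family of their label sets has fewer than $s$ members. Its union $X$ has at most $sd$ labels, none of them opened, and it meets every label set of $S'$.

Fix $v\in X$ and consider the sets $e\setminus\{v\}$, where $e$ ranges over the label sets of $S'$ that contain $v$. Since $v$ is not opened, these sets are nonempty, and no $s$ of them are pairwise disjoint. As before, some set of at most $sd$ labels meets all of them.

Every order in $S'$ therefore carries one of at most $(sd)^2$ pairs of distinct labels. Each pair is carried by at most $K\Delta/R$ orders. ∎

Next we show that, for each layer, some key must be carried out almost completely.

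**Lemma 7.** *Consider any solution of $I_\theta$ with total completion time at most $2T$. For each $k\le K-1$, there is a key $i\in D_k$ such that more than $q_k-g$ labels $(i,x)$ are opened by narrow batches closed at or after $t_k$.*

*Proof.* Call an order *stray* if its batch is wide or opens none of its labels. By Lemma 6, there are at most $2T/(w\tau_-)\le3Kg/w$ wide batches, and at most $4T/p^d\le Kg/p^d$ batches in total. By (2) and part 3 of Lemma 6, the number of stray orders is at most
$$\frac{3Kg}{w}\cdot2K\Delta+\frac{Kg}{p^d}\cdot\frac{K(sd)^2\Delta}{R}\le\frac23\,\delta g\Delta. \tag{3}$$

Suppose the claim fails for some $k$. For $i\in D_k$, let $U_i$ contain those $x\in[q_k]$ for which no narrow batch closed at or after $t_k$ opens $(i,x)$. For $i\notin D_k$, let $U_i=[q_k]$. All these sets have size at least $g$.

By Lemma 4, at least $\delta g\Delta$ orders of layer $k$ come from walks through $U_1,\dots,U_d$. Their batches close at or after $t_k$, so all of them are stray. This contradicts (3). ∎

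*Proof of Theorem 1.* Fix a deterministic policy. The proof has three steps.

First, we bound the useful early work. Let $X_k$ be the number of labels with a key in $D_k$ that are opened by narrow batches closed before $t_k$. Clearly $X_0=0$.

For $1\le k\le K-1$, the narrow batches closed before $t_k$ open at most $t_k/\tau_-\le2Kg$ labels in total. By (F2), this set of labels depends only on the first $k-1$ symbols of $\theta$. Given these symbols, any fixed key lies in $D_k$ with probability at most $1/B$. Hence $\mathbb E[X_k]\le2Kg/B=g/K^2$. By Markov's inequality and a union bound, with probability at least $1-1/K$,
$$X_k\le g\qquad\text{for all }k\le K-1. \tag{4}$$

Second, we show that (4) implies $ALG(I_\theta)\ge(2-9/K)T$. We may assume $ALG(I_\theta)\le2T$. Let $i$ be the key that Lemma 7 provides for layer 0, and let $k$ be the largest index with $i\in D_k$.

Narrow batches open more than $(K-1)g$ labels with the key $i$. By (4), at least $(K-2)g$ of them are opened by narrow batches closed at or after $t_k$.

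If $k<K-1$, Lemma 7 for layer $k+1$ gives a key $i'\in D_{k+1}$, which differs from $i$. It contributes at least $(K-k-2)g$ further labels, opened by narrow batches closed at or after $t_{k+1}$. If $k=K-1$, the number $(K-k-2)g$ is negative. In both cases, the narrow batches closed at or after $t_k$ open at least $(2K-k-4)g$ labels.

The first batch closed at or after $t_k$ accounts for fewer than $w\le g$ of these labels. By (F1) and Lemma 6,
$$ALG(I_\theta)\ge t_k+(2K-k-5)g\tau_-\ge(2K-5)g\tau_-=\Big(2-\frac5K\Big)\frac{K-1}{K+1}\,T\ge\Big(2-\frac9K\Big)T.$$

Third, we average. Every deterministic policy satisfies
$$\mathbb E_\theta[ALG(I_\theta)]\ge(1-1/K)(2-9/K)T\ge(2-11/K)T.$$
So every randomized policy has expected completion time at least $(2-11/K)T$ for some fixed $\theta$. Since $\varepsilon\ge12/K$, Lemma 5 gives
$$\mathbb E[ALG(I_\theta)]\ge(2-\varepsilon)\,CIOPT(I_\theta)+T/K.$$
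Finally, $T/K\ge gp\ge2e^{\gamma a}\ge e^{\gamma a}u$. ∎

#### 3.2.3 Consequences and tightness

**Corollary 1 (Advance notice).** *In the setting of Theorem 1, suppose a policy learns each order up to $e^{\gamma a}u$ time units before it arrives. Then $\mathbb E[ALG(I)]\ge(2-\varepsilon)\,CIOPT(I)$ on some instance $I$.*

*Proof.* Delaying all its actions by $e^{\gamma a}u$ gives an ordinary online policy. Apply Theorem 1. ∎

The exponential order in Theorem 1 cannot be increased, as the classical rule of batching in fixed time windows shows.

**Proposition 1.** *Suppose each aisle has at most $\nu$ picking locations, and let $\varepsilon\in(0,1]$. In each of the three systems and for every capacity, some deterministic policy satisfies*
$$ALG(I)\le(1+\varepsilon)\,CIOPT(I)+5\cdot2^{\nu a}u/\varepsilon\qquad\text{for all }I.$$

*Proof.* See Electronic Companion B. ∎

For a given system, warehouse and capacity, let $\beta(\alpha)$ be the infimum of all $\beta\ge0$ for which some randomized policy guarantees $\mathbb E[ALG(I)]\le\alpha\,CIOPT(I)+\beta u$ on all instances. Inequality (1), Theorem 1 and Proposition 1 give the following threshold.

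**Corollary 2.** *We always have $\beta(2)\le1$. For fixed $\alpha\in(1,2)$ and $\nu$, consider the capacities and warehouses of Theorem 1 with $\varepsilon=2-\alpha$. If each aisle has at most $\nu$ picking locations, including its midpoint, then $\beta(\alpha)=2^{\Theta(a)}$.*

The capacity $c_0$ is very large. For deterministic policies, a simpler argument covers every $c\ge2$.

**Proposition 2.** *For all $c\ge2$ and $\varepsilon\in(0,1)$, there are $a_0$ and $\gamma>0$ with the following property. In each of the three systems and every $\gamma$-slim warehouse with $a\ge a_0$ aisles, every deterministic policy has an instance $I$ with*
$$ALG(I)\ge(2-1/c-\varepsilon)\,CIOPT(I)+e^{\gamma a}u.$$

*Proof.* Take the $N$ types of Lemma 3 with $\eta=\varepsilon/4$, and let $T=N\tau$. One order of each type arrives at time 0. Whenever a cart leaves the picker at a time $t<T$, each type in it arrives again at time $t+\tau$, unless it has already arrived $c$ times. Every batch of the policy then consists of distinct types.

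The carts that leave before $T$ hold at most $N/(1-\eta)$ orders. So they contain all $c$ orders of at most $N/(c(1-\eta))$ types. Each remaining type has an order in a later cart, and for large $a$ there are more than $c$ such types. By (F1),
$$ALG(I)\ge T+(1-\eta)\tau\Big(N-\frac{N}{c(1-\eta)}-c\Big)\ge\Big(2-\frac1c-\eta\Big)T-c\tau.$$

With complete information, collect each type in one trip, in the order of the last arrivals. For a last arrival time $t$, let $N(t)$ be the number of types whose last arrival is at or after $t$. This schedule ends by $\max_t\,(t+\tau N(t))$.

We have $N(0)=N$. For $t>0$, each counted type was in a cart that left during $[t-\tau,T)$, so $N(t)\le c+(T-t+\tau)/((1-\eta)\tau)$. Hence
$$CIOPT(I)\le\frac{T+\tau}{1-\eta}+c\tau.$$
Since $1/(1-\eta)\le1+4\eta/3$, it follows that
$$ALG(I)-(2-1/c-\varepsilon)\,CIOPT(I)\ge\eta N\tau/3-O(c\tau).$$
This exceeds $e^{\gamma a}u$ for large $a$. ∎

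### 3.3 Performance of online policies under stochastic assumptions

The orders in Theorem 1 are correlated through $\theta$. We now adopt the assumptions of Lorenz et al. (2024): the orders are i.i.d. and independent of the arrival times. The arrival times are either the order statistics of $n$ i.i.d. copies of a variable $Y$, or the first $n$ points of a homogeneous Poisson process. The policy may know $n$ and all distributions.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and every sufficiently large capacity $c$, there are $a_0$ and $\gamma>0$ with the following property. In each of the three systems and every $\gamma$-slim warehouse with $a\ge a_0$ aisles, there is an order distribution such that:*

1. *for some bounded $Y$ and some $n\ge e^{\gamma a}$, every policy has $\mathbb E[ALG/CIOPT]\ge3/2-\varepsilon$;*
2. *for some Poisson rate and some $n\ge e^{\gamma a}$, every policy has $\mathbb E[ALG/CIOPT]\ge1.28$.*

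*Proof.* The orders are uniform over the types of Lemma 3. The complete-information solution collects each type after its last arrival, which an online policy cannot recognize. Electronic Companion C gives the calculation. ∎

In part 1, *Reopt* does converge to optimality as $n\to\infty$, by Theorem 1 of Lorenz et al. (2024). Our result shows that this convergence can take exponentially many orders, and that no other policy avoids the delay.

### 3.4 Performance of online policies in instances of all sizes

The *strict competitive ratio* of a policy is the supremum of $\mathbb E[ALG(I)]/CIOPT(I)$ over all warehouses, capacities and instances.

**Corollary 3.** *In Pcart and Pcart-N, the best strict competitive ratio is exactly 2, for both deterministic and randomized policies.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, we check that *Smartstart* (Ascheuer et al., 2000) carries over. Suppose the picker is idle at the depot at time $t$ and orders are pending. If an optimal plan for them takes at most $t$, she executes it completely and ignores new arrivals. Otherwise she waits. This policy is admissible in both systems.

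Let $C=CIOPT(I)$. Every plan takes at most $C$, so we are done if the last plan starts by time $C$. Otherwise, since the picker never waits after time $C$, the last plan directly follows a plan started at some time $t'$. That plan ends by $2t'$.

All orders of the last plan arrive after $t'$, so $t'<C$. At time $t'$, the complete-information picker is within distance $C-t'$ of the depot. Walking to her position and following her remaining route collects these orders in time at most $2(C-t')$. Hence $ALG(I)\le2t'+2(C-t')=2C$. ∎

## 4 Conclusion

For large carts in slim warehouses, the factor 2 in the guarantee of *Reopt* is inherent in the problem. Waiting, randomization and knowledge of the instance distribution cannot lower it unless the additive term is exponential in the number of aisles. Even with i.i.d. orders, every policy can stay far from optimal for exponentially many orders.

These results limit what can be guaranteed. They do not describe typical e-commerce data, because our orders visit a constant fraction of the aisles and the constants are far beyond practical sizes. They are therefore consistent with the small gaps that Lorenz et al. (2024) observe experimentally.

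Three questions remain open: whether $2-1/c$ is the deterministic threshold for each fixed capacity, whether the constants in Theorem 2 are best possible, and what the best strict competitive ratio is in *Robot*.

# Electronic Companion

## A Proof of Lemma 4

We use the theorem of Friedman (2008) in the following form. For fixed even $R\ge4$ and all sufficiently large $q$, there is a simple $R$-regular graph on $q$ vertices whose adjacency eigenvalues, apart from the largest, have absolute value at most $2\sqrt{R-1}+1\le3\sqrt R$.

Take such a graph and a vertex set $U$ with $|U|\ge g/2$. Let $\deg_U(x)$ be the number of neighbors of $x$ in $U$. Applying the eigenvalue bound to the part of the indicator vector of $U$ that is orthogonal to the constants gives
$$\sum_x\big(\deg_U(x)-R|U|/q\big)^2\le9R|U|.$$
Since $R|U|/q\ge R/(2K)$, every vertex with $\deg_U(x)<R/(4K)$ contributes at least $(R|U|/(2q))^2$. The number of such vertices is therefore at most
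$$\frac{36q^2}{R|U|}\le\frac{72K^2g}{R}\le\frac g2.$$

Put $U'_d=U_d$. For $i=d-1,\dots,1$, let $U'_i$ contain the vertices of $U_i$ with at least $R/(4K)$ neighbors in $U'_{i+1}$. By induction, $|U'_i|\ge g/2$ for all $i$. So at least $(g/2)(R/(4K))^{d-1}\ge(4K)^{-d}gR^{d-1}$ walks pass through $U'_1,\dots,U'_d$. ∎

## B Proof of Proposition 1

There are at most $H=2^{\nu a}$ order types. Put $\omega=2Hu/\varepsilon$. The orders that arrive in $[(j-1)\omega,j\omega)$ form *window $j$*. The policy starts window $j$ at time $j\omega$, or when the previous window is finished if that is later. It collects the window type by type, in batches of identical orders that are as full as possible.

Let $\mathcal M(o)\le u$ be the length of a shortest depot round trip through $o$ (pushcart) or of a shortest path through $o$ (robot). With a robot, the picker walks to one end of this path and then traverses it in alternating directions. In all systems, $n_o$ orders of type $o$ therefore take at most $n_o\mathcal M(o)/c+2u$. A window takes at most $\frac1c\sum\mathcal M(o_i)+\varepsilon\omega$, where the sum runs over its orders.

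Let $C=CIOPT(I)$. The duration of a batch is at least $\mathcal M(o)$ for each of its orders. Applying (F1) to the optimal solution gives, for $t\le r_n$,
$$\frac1c\sum_{i:\,r_i\ge t}\mathcal M(o_i)\le C-t+u.$$

Let $J$ be the last nonempty window, so that $J\omega\le C+\omega$. Let $j\le J$ be the last window that starts exactly at time $j\omega$. Then
$$ALG(I)\le j\omega+\big(C-(j-1)\omega+u\big)+J\varepsilon\omega\le(1+\varepsilon)C+2\omega+u,$$
and $2\omega+u\le5Hu/\varepsilon$. ∎

## C Proof of Theorem 2

Take the $N$ types of Lemma 3, with $\eta$ chosen below. Draw each order uniformly from these types. Let $n=mN$ for a fixed integer $m$, and measure time in units of $N\tau$. All limits are for $a\to\infty$.

Condition on the arrival times, which are almost surely distinct in both parts, and on the policy's random choices. Define the nondecreasing function
$$\varphi(t)=\exp\big(-|\{j:r_j>t\}|/N\big).$$

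**The online policy.** A *service* is a pair consisting of a batch closed before $r_n$ and a type in this batch. Its time is the closing time of the batch. A service is *final* if no order of its type arrives later.

By (F2), the services in $[r_j,r_{j+1})$ are determined by the first $j$ orders. Each of them is therefore final with conditional probability $(1-1/N)^{n-j}\le\varphi(r_j)$. So the expected number of final services is at most the expected sum of $\varphi$ over the times of all services.

By (F1) and Lemma 3, at most $c+N(r_n-t)/(1-\eta)$ services fall into $[t,r_n)$. For each $y\in(0,1)$, apply this bound to the interval $\{t\in[0,r_n):\varphi(t)>y\}$, and integrate over $y$. The sum of $\varphi$ over all services is then at most
$$c+\frac N{1-\eta}\int_0^{r_n}\varphi(t)\,dt.$$

Let $U$ be the number of types that occur in the instance and have no final service. The last order of each such type lies in a batch closed at or after $r_n$. By (F1),
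$$ALG\ge Z:=r_n+(1-\eta)(U-c)/N.$$
In expectation, at least $N(1-e^{-m})$ types occur. Hence, conditionally on the arrival times,
$$\mathbb E[Z]\ge r_n+1-e^{-m}-\eta-\int_0^{r_n}\varphi(t)\,dt-\frac{2c}N. \tag{5}$$

**The complete-information optimum.** Collect the types in the order of their last arrivals. A type with $n_v$ orders needs at most $1+n_v/c$ trips, each of length at most $1/N$. If $N_j$ is the number of distinct types among orders $j,\dots,n$, this gives
$$CIOPT\le\max_j\,(r_j+N_j/N)+m/c.$$

We have $\mathbb E[N_j]=N(1-\varphi(r_j))+O(1)$, and changing one order changes $N_j$ by at most 1. By the bounded differences inequality and a union bound, all $N_j$ are within $N^{2/3}$ of their means with probability $1-o(1)$. In that event,
$$CIOPT\le\sup_{0\le t\le r_n}\big(t+1-\varphi(t)\big)+m/c+o(1). \tag{6}$$

**Order statistics.** Let $Y=e^{-mV}$ with $V$ uniform on $[0,1]$. By the Glivenko–Cantelli theorem, $\varphi(t)\to\max\{t,e^{-m}\}$ uniformly on $[0,1]$ and $r_n\to1$, both in probability. Outside a set of arrival sequences of probability $o(1)$, the bounds (5) and (6) become
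$$\mathbb E[Z]\ge\tfrac32-2e^{-m}-\eta-o(1),\qquad CIOPT\le1+m/c+o(1).$$

**Poisson arrivals.** Let $m=2$, and let the rate be $3N$. By the law of large numbers, $r_n\to2/3$ and $\sup_{t\le r_n}|\varphi(t)-e^{3t-2}|\to0$, both in probability. The function $t+1-e^{3t-2}$ has maximum $(4-\ln3)/3<0.968$. Moreover,
$$\tfrac23+1-e^{-2}-\int_0^{2/3}e^{3t-2}\,dt=\tfrac23+\tfrac23(1-e^{-2})>1.243.$$
Outside a set of arrival sequences of probability $o(1)$, we therefore obtain
$$\mathbb E[Z]\ge1.243-\eta-o(1),\qquad CIOPT\le0.968+2/c+o(1).$$

**The ratios.** In both cases, $Z\le r_n+1$ is bounded on the retained arrival sequences. Discarding the event that (6) fails thus lowers $\mathbb E[Z]$ by at most $o(1)$. Up to $o(1)$, the expected ratios are at least
$$\frac{3/2-2e^{-m}-\eta}{1+m/c}\qquad\text{and}\qquad\frac{1.243-\eta}{0.968+2/c},$$
respectively. Choose $m$ large in the first case and $\eta$ small in both. For all sufficiently large $c$, the two values then strictly exceed $3/2-\varepsilon$ and $1.28$. Finally, $n\ge N\ge e^{\gamma a}$ for large $a$. ∎
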